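# How Many Preferences Does an Optimal Decision Need? A Characterization by Flags

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must find the best of finitely many outcomes under an unknown linear reward, and may only ask which of two lotteries over outcomes is preferred. For outcomes in $\{0,1\}^n$ and arbitrary real rewards, the best published bound is $\tilde O(n^2)$ comparisons. This paper proves that the zero-error randomized complexity is $\Theta(n\log n)$, the same as for sorting. More generally, we show that the complexity is governed by the number $\mathrm{fl}(P)$ of complete flags of the convex hull $P$ of the outcomes. For every polytope $P$ of dimension $d$ and condition number $\kappa$, (1) the set of optimal outcomes can be found with $O(\log \mathrm{fl}(P)+d\log\log 4\kappa)$ expected comparisons; (2) finding even one optimal outcome requires $\max\{d,\frac12\log_2(\mathrm{fl}(P)/d!)\}$ comparisons. Neither bound involves a suboptimality gap or the precision of the reward. We apply the upper bound to combinatorial optimization, linear programs and preference-based planning. It also gives the optimal number $O(d\log m)$ of membership queries for labeling $m\ge d^2$ points of polynomial bit length by an unknown halfspace.

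## 1 Introduction

Many learning systems must act on a reward that nobody can write down. A common remedy is to show an evaluator two alternatives and ask which is better. This is the basis of preference elicitation (Regan and Boutilier, 2009; Shao et al., 2023) and of reinforcement learning from human preferences (Christiano et al., 2017). The scarce resource in these applications is the number of comparisons.

In the basic model, the outcomes form a known finite set $X\subset\mathbb R^n$, and the reward of $x$ is $\langle w,x\rangle$ for an unknown real vector $w$. The alternatives shown to the evaluator are lotteries over $X$, such as randomized policies. The learner must return an optimal outcome.

Approximate optimality is cheap, because a few bits of each coordinate of $w$ suffice. Exact optimality appears to be much more expensive. Cohen-Addad et al. (2025) ask how few comparisons are needed to optimize over $X\subseteq\{0,1\}^n$. They prove a bound of $O(n\log^2 n\log|X|)=\tilde O(n^2)$, using only comparisons of individual outcomes. Lotteries allow arbitrary linear tests on $w$, but the best general method for such tests (Hopkins et al., 2020) also gives $\tilde O(n\log|X|)$. The answer, meanwhile, has only $n$ bits. This leaves the following question:

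<p align="center"><b>Does an exactly optimal decision require quadratically many preferences?</b></p>

We show that it does not, and we identify the quantity that controls the cost. A *flag* of a polytope is a chain of faces with one face in each dimension.

- **Upper bound.** For every polytope $P$, a zero-error algorithm finds the optimal face with $O(\log\mathrm{fl}(P)+d\log\log4\kappa)$ expected comparisons (Theorem 6). For $X\subseteq\{0,\dots,B\}^n$ this is $O(n\log(nB))$. For a linear program with $m$ constraints, or for labeling $m$ points by a halfspace, it is $O(d\log m)$ when the known data have $\mathrm{poly}(m)$ bits.
- **Lower bound.** For every polytope $P$, every zero-error algorithm needs $\frac12\log_2(\mathrm{fl}(P)/d!)$ expected comparisons (Theorem 10). Our algorithm is therefore optimal on each polytope, up to a constant factor and an additive $O(d\log(d\log4\kappa))$. The bound $O(n\log(nB))$ is tight in the worst case (Corollary 11).

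The results concern queries, not running time. The upper bound also uses lotteries, so it does not settle the more restrictive model in which only individual outcomes may be compared. The lower bound applies to both models.

### 1.1 Related work

**Optimization from comparisons.** Kane et al. (2017) introduced the inference dimension for active learning with comparisons. Cohen-Addad et al. (2025) adapted it to optimization, and also obtained $O(nW\log(nW))$ comparisons for integer rewards bounded by $W$. Zilberstein et al. (2026) use their framework to elicit preferences over policies. Shao et al. (2023) find approximately optimal policies from comparisons of randomized policies. We seek exact optima with no restriction on $w$.

**Linear decision trees and active learning.** Point location asks for the signs of $\langle w,a_i\rangle$ for $m$ known vectors in $\mathbb R^d$. It is equivalent to labeling a pool by a halfspace with membership queries. After work of Meyer auf der Heide (1984), Meiser (1993), Ezra and Sharir (2019) and Kane et al. (2019), Hopkins et al. (2020) obtained $\tilde O(d\log m)$ queries with bounded error and $d^{1+o(1)}\log m$ with zero error. Optimization reduces to point location on the differences of outcomes, but this reveals the entire ranking of $X$, which can contain $\Omega(n^2)$ bits. Yao and Rivest (1980) proved lower bounds for polyhedral problems by counting faces. Our lower bound extends their argument to flags.

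**Techniques.** We keep a set of candidate rewards and query only while they disagree, as Wang et al. (2023) do in preference-based RL. Removing a constant fraction of the candidates per query is a classical strategy (Fredman, 1976; Dasgupta, 2005). Our distance between rewards is a variant of the Hilbert metric, whose volume growth in polytopes was related to flags by Vernicos and Walsh (2021). Our local norms play the role of the Macbeath regions in Arya et al. (2017). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), and we separate the scales of a real vector in the spirit of Frank and Tardos (1987).

## 2 Preliminaries

Let $P$ be the convex hull of the outcomes, and let $d\ge1$ be its dimension. Everything below is invariant under affine isomorphisms, so we take $P$ to be full-dimensional in $\mathbb R^d$. Faces are nonempty. For a face $F$, we write $V(F)$ for its vertices and $E_F=\mathrm{span}(F-F)$ for its direction space. The *optimal face* is the set of maximizers of $\langle w,\cdot\rangle$ over $P$.

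### 2.1 Comparisons of lotteries

A lottery over outcomes is identified with its mean, which is a point of $P$.

**Definition 1 (Comparison oracle).** Given $p,q\in P$, the oracle returns $\mathrm{sign}\langle w,p-q\rangle\in\{-1,0,1\}$.

Every $v\in\mathbb R^d$ is a positive multiple of some $p-q$. One query therefore gives the sign of any chosen linear function of $w$.

An algorithm is *zero-error* if its output is correct for every $w\in\mathbb R^d$ and every outcome of its randomness. Its cost is the supremum over $w$ of its expected number of queries. Let $\mathcal C(P)$ be the infimum of the costs of zero-error algorithms that output an optimal vertex.

### 2.2 Flags and the condition number

**Definition 2 (Flags).** A flag of a $k$-dimensional polytope $Q$ is a chain of faces $F_0\subset\dots\subset F_k=Q$ with $\dim F_i=i$. The number of flags is $\mathrm{fl}(Q)$.

A polytope of dimension $k\geq 1$ has at least $k+1$ facets, so $\mathrm{fl}(Q)\ge(k+1)!$.

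**Definition 3 (Condition number).** The condition number $\kappa\ge1$ of $P$ is the least number with the following property. For each facet, some affine function vanishes on that facet and takes values in $[1,\kappa]$ at all other vertices.

For rational polytopes, $\log\kappa$ is polynomial in the dimension and the bit length. It does not depend on $w$.

**Lemma 1.** *Each proper face $F$ of $P$ has an affine function $h_F$ that vanishes on $F$ and takes values in $[1,d\kappa]$ on $V(P)\setminus F$. Fix these functions. Then:*

*(a) If $g$ is affine on a face $Q$ of dimension $k\ge1$ and $\min_Qg=0$, then $g=\sum_{i<k}\lambda_ih_{F_i}$ on $Q$ for some flag of $Q$ and some $\lambda_i\ge0$.*

*(b) Every face $F$ satisfies $E_F\cap(P-P)\subseteq(d+1)\kappa\,(F-F)$.*

### 2.3 Sketches

A single random linear functional estimates any norm up to a polynomial factor.

**Lemma 2.** *For every norm on a space of dimension at most $d$, there is a random linear functional $\ell$, called its sketch, such that $|\ell(y)|\le d\|y\|$ always holds and*

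$$\Pr\big[|\ell(y)|\le\theta\|y\|/d\big]\le\theta\qquad\text{for all }y\ne0,\ \theta>0.$$

Both lemmas are proved in Appendix A.

## 3 Finding the Optimal Face

Our algorithm does not estimate $w$ to high precision. It estimates the suboptimality of every outcome to a modest *relative* precision. Such estimates can be indexed by flags and a few rounded coefficients, so they have short descriptions. The main task is to search among them while gaining a constant number of bits per query.

Let $N=\ln\mathrm{fl}(P)+d\ln\ln4\kappa$. For a sufficiently small absolute constant $c>0$, set

$$\delta=\frac cN,\qquad \rho=\frac1{10d},\qquad r=\frac{\delta\rho}{64d^2},\qquad \eta=\frac r{2000d^2},\qquad \Gamma=\frac{d^2\kappa}\eta,$$

$$G=\Big\lceil3+\eta^{-1}\big(\ln(d/\delta)+2\lceil d/\delta\rceil\ln\Gamma\big)\Big\rceil,\qquad T=d+\big\lceil16(\ln\mathrm{fl}(P)+d\ln2G)\big\rceil .$$

### 3.1 Candidate rewards

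Fix a face $Q$ of dimension $k\ge1$. For $z\in E_Q$, fix a maximizing vertex $x_z$ of $Q$. The *gap function* of $z$ is $g_z(x)=\langle z,x_z-x\rangle$. Its range $R_Q(z)=\max_Qg_z$ is a norm on $E_Q$. For a scale $s>0$, define

$$D_s(z,z')=\max_{x\in V(Q)}\left|\ln\frac{g_z(x)+s}{g_{z'}(x)+s}\right|,\qquad \|y\|_{z,s}=\max_{x\in V(Q)}\frac{|\langle y,x_z-x\rangle|}{g_z(x)+s}.$$

The distance $D_s$ is symmetric and satisfies the triangle inequality. It compares gaps multiplicatively and ignores gaps far below $s$. Near $z$, it behaves like the norm $\|\cdot\|_{z,s}$ on $E_Q$.

**Lemma 3.** *For all $z,z'\in E_Q$ and $s>0$:*

*(a) $D_{2s}\le D_s\le2D_{2s}$.*

*(b) If $D_s(z,z')\le1$, then $\|z'-z\|_{z,s}\le4D_s(z,z')$.*

*(c) If $\|z'-z\|_{z,s}\le1/4$, then $D_s(z,z')\le4\|z'-z\|_{z,s}$.*

*(d) If $D_s(z,z')\le\ln2$, then $\|\cdot\|_{z',s}\le4\|\cdot\|_{z,s}$.*

For each $z$, fix in advance one decomposition $g_z=\sum_{i<k}\lambda_ih_{F_i}$ from Lemma 1(a). Then draw the finest scale at random:

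$$\epsilon=\Gamma^{-2t},\qquad t\text{ uniform in }\{1,\dots,\lceil d/\delta\rceil\}.\tag{1}$$

A coefficient is *small* if $\lambda_i\le\epsilon/\Gamma$, and *large* if $\Gamma\epsilon<\lambda_i\le d/\delta$. Call $z$ *regular* if each of its coefficients is small or large, and at least one is large.

For regular $z$, let $j$ be the least index of a large coefficient. Put $F_z=F_j$, and let $u_z$ be the sum of the terms with large coefficients. The other terms sum to at most $d^2\kappa\epsilon/\Gamma=\eta\epsilon$. Hence

$$u_z=0\text{ on }F_z,\qquad u_z>\Gamma\epsilon\text{ on }V(Q)\setminus F_z,\qquad u_z\le g_z\le u_z+\eta\epsilon\text{ on }Q.\tag{2}$$

The *type* of $z$ consists of the chain $F_j\subset\dots\subset F_k$ and a label for each $j\le i<k$. The label is "small" if $\lambda_i$ is small, and $\lfloor\eta^{-1}\ln\lambda_i\rfloor$ otherwise. The *candidate set* $\mathcal N(Q,\epsilon)$ contains one regular vector of each type that occurs. A candidate has weight

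$$\mu(z)=\frac{\mathrm{fl}(F_z)}{\mathrm{fl}(Q)}\,(2G)^{-(\dim Q-\dim F_z)}.\tag{3}$$

**Lemma 4.** *(a) The candidate set is finite and has total weight at most $1$.*

*(b) Every regular $z$ has a candidate $\hat z$ with $D_\epsilon(z,\hat z)\le\eta$.*

*(c) If $1/d\le R_Q(z)\le d/\delta$, then $z$ is regular with probability at least $1-\delta$ over (1).*

### 3.2 The search procedure

Algorithm 1 looks for a proper face of $Q$ that contains all maximizers in $Q$. It maintains a set $S$ of surviving candidates. We write $S_s(z,\theta)=\{y\in S:D_s(z,y)\le\theta\}$ for a ball of survivors, and $\bar w$ for the orthogonal projection of $w$ onto $E_Q$.

---

**Algorithm 1: FaceSearch$(Q)$**

1. Draw a sketch $\ell_0$ of $R_Q$ and query the sign of $\ell_0(\bar w)$. If it is zero, return FLAT. Otherwise negate $\ell_0$ if needed so that $\ell_0(\bar w)>0$, and write $z^\star=\bar w/\ell_0(\bar w)$.
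2. Draw $\epsilon$ as in (1) and set $S\gets\mathcal N(Q,\epsilon)$.
3. While $S\neq\emptyset$, perform one *round*:
   - **Choose the scale.** Let $j\ge0$ be the least integer for which some $z\in S$ has $\mu(S_{2^j\epsilon}(z,\rho))\ge\mu(S)/2$. Fix such a $z$. Set $A=S_{2^j\epsilon}(z,\rho)$ and $s=2^{\max\{j-1,0\}}\epsilon$.
   - **Test,** if some $z'\in S$ has $\mu(S_s(z',r))\ge\mu(S)/8$. Draw a fresh sketch $\ell$ of $\|\cdot\|_{z',s}$. The test passes if $|\ell(z^\star-z')|\le8dr$.
     - If it fails, set $S\gets S\setminus S_s(z',r)$.
     - If it passes and $j\ge1$, set $S\gets S_s(z',\rho)$.
     - If it passes and $j=0$, return $(F_{z'},\,u_{z'}/(\Gamma\epsilon))$.
   - **Cut,** if there is no such $z'$. Take $\ell,\theta,A_\pm$ from Lemma 5. Remove $A_-$ from $S$ if $\ell(z^\star)\ge\theta$, and remove $A_+$ otherwise.
4. Return FAIL.

---

The index $j$ exists because $S$ is finite and $D_s\to0$ as $s\to\infty$. The vector $z^\star$ is unknown, but the sign of $\ell(z^\star)-\theta$ equals that of $(\ell-\theta\ell_0)(\bar w)$. A round therefore costs at most two queries.

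The choice of scale ensures that a round makes progress. At scale $s$, half of the weight lies in a region where one norm describes all distances. If that weight is spread out, a hyperplane splits it with a margin. If instead there is a tight cluster, either result of the test removes much of the weight or ends the search.

**Lemma 5.** *Let $\Delta=r/(48d)$. In a cut round, there are a linear functional $\ell$ with $|\ell(\cdot)|\le d\|\cdot\|_{z,s}$ and a number $\theta$ such that both*

$$A_-=\{y\in A:\ell(y)\le\theta-\Delta/2\}\quad\text{and}\quad A_+=\{y\in A:\ell(y)\ge\theta+\Delta/2\}$$

*have weight at least $\mu(S)/16$.*

The full algorithm descends through faces and then checks its answer.

---

**Algorithm 2: OptimalFace$(P)$**

Repeat the following *attempt* with fresh randomness until it produces an output.

1. Set $Q_0=P$. Compute $(Q_i,u_i)=\text{FaceSearch}(Q_{i-1})$ for $i=1,2,\dots$, stopping when the current face is a vertex or a call returns FLAT. Let $Q_m$ be the last face.
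2. Abandon the attempt if a call returns FAIL, or if the calls together are about to exceed $T$ rounds.
3. Run the verification procedure of Lemma B.2, which uses at most $2d$ queries. If it accepts, output $Q_m$.

---

**Theorem 6.** *Algorithm 2 is zero-error. For every $w\in\mathbb R^d$, it outputs the optimal face after $O(\ln\mathrm{fl}(P)+d\ln\ln4\kappa)$ comparisons in expectation.*

The proof is in Appendix B. A call that returns the face of a candidate $z'$ takes $O(1+\ln(1/\mu(z')))$ rounds, and by (3) these costs telescope along the chain of faces. This matters because a real reward can force $d$ calls, and paying $\ln\mathrm{fl}(P)$ for each would restore the quadratic bound.

### 3.3 Instantiations

It remains to bound $\mathrm{fl}(P)$ and $\kappa$ in specific problems. The calculations are in Appendix D.

**Example 1 (Integer features).** Combinatorial optimization has $X\subseteq\{0,1\}^n$, with matchings, cuts and tours as special cases. Another instance is a known deterministic episodic MDP whose trajectory reward is linear in $n$ event counts, each at most $B$. There, lotteries over trajectories are randomized policies.

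**Proposition 7.** *For $X\subseteq\{0,\dots,B\}^n$ with $n\ge2$ and $B\geq 1$, Algorithm 2 finds all optimal outcomes with $O(n\ln(nB))$ expected comparisons.*

In the MDP example, the bound does not depend on the number of states or actions.

**Example 2 (Linear programs).** The feasible set may instead be given by inequalities. This includes the occupancy measures of a known discounted MDP with states $\mathcal S$ and actions $\mathcal A$.

**Proposition 8.** *Suppose $P$ is defined by $m$ inequalities with integer coefficients of absolute value at most $2^L$, where $L\ge1$. Then Algorithm 2 uses $O(d\ln(mL))$ expected comparisons.*

Thus, if the transitions, initial distribution and discount factor are $L$-bit rationals, then $O(|\mathcal S||\mathcal A|\ln(|\mathcal S||\mathcal A|L))$ policy comparisons find an exactly optimal policy for any real reward.

**Example 3 (Active learning of halfspaces).** Given a pool $a_1,\dots,a_m$, the learner must determine every $\mathrm{sign}\langle w,a_i\rangle$. It may ask for the label of any point in space.

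**Proposition 9.** *Suppose the pool spans $d$ dimensions and has integer coordinates of absolute value at most $2^L$, where $L\geq 1$. Then it can be labeled with zero error using $O(d\ln(2mL))$ expected membership queries.*

Suppose $L\le\mathrm{poly}(m)$ and $m\ge d^2\ge4$. Then this matches the counting bound $\Omega(d\ln m)$ for pools in general position, and removes the factor $d^{o(1)}$ from the zero-error bound of Hopkins et al. (2020). Their result holds for arbitrary real pools, whereas ours depends logarithmically on the bit length.

## 4 A Lower Bound for Every Polytope

The number of flags also bounds the cost from below, even when only one optimal vertex is required.

**Theorem 10.** *Every $d$-dimensional polytope satisfies*

$$\mathcal C(P)\ \ge\ \max\left\{d,\ \frac12\log_2\frac{\mathrm{fl}(P)}{d!}\right\}.$$

The proof, in Appendix C, assigns to each flag a reward that penalizes leaving its faces in lexicographic order. Any set of queries that certifies the optimum for this reward must contain $d$ vectors from which the flag can be recovered.

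**Corollary 11.** *(a) On every polytope, Algorithm 2 has cost $O\big(\mathcal C(P)+d\ln(d\ln4\kappa)\big)$.*

*(b) For $n\ge2$ and $B\ge1$, the maximum of $\mathcal C(\mathrm{conv}\,X)$ over $X\subseteq\{0,\dots,B\}^n$ is $\Theta(n\ln(nB))$.*

## 5 Conclusion

We characterized the number of lottery comparisons needed for an exactly optimal decision by the number of flags of the feasible polytope. For Boolean outcomes the worst case is $\Theta(n\log n)$, however small the gaps between rewards are. Several questions remain.

1. Does $\tilde O(n)$ suffice for arbitrary real rewards when only individual outcomes may be compared? By Proposition 7, any lower bound above $n\log n$ must exploit this restriction.
2. Can the term $d\log\log4\kappa$ be removed? That would give optimal point location for all real pools.
3. Can a deterministic algorithm attain the same bounds, and for which polytopes can they be attained in polynomial time?

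## Appendix A: Proofs for Section 2

**Proof of Lemma 1.** A proper face is the intersection of the facets containing it. At most $d$ of them are needed, since each intersection that changes the face lowers its dimension. Let $h_F$ be the sum of their functions from Definition 3.

(a) The zero set $Z$ of $g$ in $Q$ is a face. If $Z\ne Q$, subtract $\lambda h_Z$ from $g$, where $\lambda=\min_{x\in V(Q)\setminus Z}g(x)/h_Z(x)$. The result is nonnegative on $Q$ and vanishes on a strictly larger face. Repeating this step writes $g$ as a nonnegative combination along a chain of faces. Extend the chain to a flag, giving the added faces coefficient zero.

(b) Let $p$ be the average of $\dim F+1$ affinely independent vertices of $F$. For $y\in E_F\cap(P-P)$, put $p'=p+y/((d+1)\kappa)$. Consider a facet function $h$ from Definition 3.

If $h$ vanishes on $F$, then $h(p')=0$. Otherwise it is at least $1$ at one of the chosen vertices, so $h(p)\ge1/(d+1)$. Its linear part has absolute value at most $\kappa$ on $P-P$, so $h(p')\ge0$.

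Thus $p'\in P\cap\mathrm{aff}F=F$, and $y=(d+1)\kappa(p'-p)$. ∎

**Proof of Lemma 2.** Choose a basis $\ell_1,\dots,\ell_k$ of maximum absolute determinant in the dual unit ball. By Cramer's rule, every functional in that ball has coefficients in $[-1,1]$ in this basis. Hence $\max_i|\ell_i(y)|\ge\|y\|/d$.

Let $\ell=\sum_i\xi_i\ell_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Then $|\ell(y)|\le d\|y\|$. Condition on all coefficients except one for which $|\ell_i(y)|$ is largest. The value $\ell(y)$ is now uniform on an interval of length at least $2\|y\|/d$. It lies in a given interval of length $2\theta\|y\|/d$ with probability at most $\theta$. ∎

## Appendix B: Proofs for the Upper Bound

### B.1 Properties of the distance and the candidates

**Proof of Lemma 3.** (a) For $a\ge b\ge0$, we have $\ln\frac{a+s}{b+s}=\ln(1+\frac{a-b}{b+s})$, which is nonincreasing in $s$. For the second inequality, use $\frac{a-b}{b+s}\le2\frac{a-b}{b+2s}$ and $\ln(1+2t)\le2\ln(1+t)$.

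(b) Put $\theta=D_s(z,z')\le1$. At every vertex,

$$|g_{z'}-g_z|\le(e^\theta-1)(g_z+s)\le2\theta(g_z+s).$$

In particular, $g_{z'}(x_z)\le2\theta s$. The claim follows from the identity

$$\langle z'-z,x_z-x\rangle=g_{z'}(x)-g_z(x)-g_{z'}(x_z).$$

(c) Put $\theta=\|z'-z\|_{z,s}\le1/4$ and $f(x)=\langle z',x_z-x\rangle$. At every vertex, $|f-g_z|\le\theta(g_z+s)$, and so $f\ge-\theta s$. Since $f(x_z)=0$, we get $\min_Qf\in[-\theta s,0]$. Now $g_{z'}=f-\min_Qf$ gives $|g_{z'}-g_z|\le2\theta(g_z+s)$. Therefore $D_s(z,z')\le-\ln(1-2\theta)\le4\theta$.

(d) We have $g_z+s\le2(g_{z'}+s)$ and $g_{z'}(x_{z'})=0$. For every vertex $x$,

$$|\langle y,x_{z'}-x\rangle|\le\|y\|_{z,s}\big(g_z(x)+s+g_z(x_{z'})+s\big)\le4\|y\|_{z,s}\,(g_{z'}(x)+s).\qquad∎$$

**Proof of Lemma 4.** (a) A large coefficient lies in $[\epsilon,d/\delta]$, so a label has at most $G$ possible values. For fixed $j$, the sum of $\mathrm{fl}(F_j)$ over all chains $F_j\subset\dots\subset F_k=Q$ equals $\mathrm{fl}(Q)$. The candidates with $\dim F_z=j$ thus have total weight at most $2^{-(k-j)}$. Sum over $j<k$.

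(b) Let $\hat z$ have the same type as $z$. Then $u_z\le e^\eta u_{\hat z}$ on $Q$. By (2),

$$g_z+\epsilon\le u_z+(1+\eta)\epsilon\le e^\eta(u_{\hat z}+\epsilon)\le e^\eta(g_{\hat z}+\epsilon).$$

The same holds with $z$ and $\hat z$ exchanged.

(c) Each $h_{F_i}$ is at least $1$ at some vertex of $Q$, so $\lambda_i\le R_Q(z)\le d/\delta$. Also

$$\max_i\lambda_i\ge\frac{R_Q(z)}{d^2\kappa}\ge\frac1{d^3\kappa}>\Gamma^{-3}\ge\frac\epsilon\Gamma,$$

so some coefficient is not small. Hence $z$ is regular unless a coefficient lies in $(\Gamma^{-2t-1},\Gamma^{-2t+1}]$. These intervals are disjoint, so this happens for at most $d$ of the $\lceil d/\delta\rceil$ values of $t$. ∎

### B.2 Analysis of one call

In every round, Lemma 3(a) gives $D_s(z,y)\le2\rho\le\ln2$ for $y\in A$. By Lemma 3(d),

$$\tfrac14\|\cdot\|_{y,s}\le\|\cdot\|_{z,s}\le4\|\cdot\|_{y,s}\qquad\text{for all }y\in A.\tag{4}$$

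**Proof of Lemma 5.** Draw $y,y'$ independently from $A$ with probabilities proportional to $\mu$. In a cut round, every ball $S_s(y,r)$ has weight less than $\mu(S)/8\le\mu(A)/4$. So $D_s(y,y')>r$ with probability at least $3/4$. For such a pair, Lemma 3(c) gives $\|y'-y\|_{y,s}>r/4$, and (4) gives $\|y'-y\|_{z,s}>r/16$.

Apply Lemma 2 to $\|\cdot\|_{z,s}$ with parameter $1/3$. Each such pair satisfies $|\ell(y-y')|>\Delta$ with probability at least $2/3$ over the sketch. By averaging, some fixed realization $\ell$ has

$$\Pr_{y,y'}\big[|\ell(y)-\ell(y')|>\Delta\big]\ge1/2 .$$

Let $t_-$ be the least number with $\Pr[\ell(y)\le t_-]\ge1/8$. Let $t_+$ be the greatest number with $\Pr[\ell(y)\ge t_+]\ge1/8$. The interval $[t_-,t_+]$ contains $\ell(y)$ with probability more than $3/4$, so it contains both values with probability more than $9/16$. Its length must therefore exceed $\Delta$.

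Take $\theta$ to be its midpoint. Then both $A_-$ and $A_+$ have weight at least $\mu(A)/8\ge\mu(S)/16$. ∎

A pair $(F,u)$ is *well formed* for $Q$ if $F$ is a proper face of $Q$, and $u$ is affine, zero on $F$, and at least $1$ on $V(Q)\setminus F$. By (2), every returned pair is well formed.

Let $g$ be the gap function of $w$ on $Q$. A well-formed pair is *accurate* if, for some $a>0$,

$$g\le a/\Gamma\ \text{ on }F,\qquad(1-\rho)\,a\,u\le g\le(1+\rho)\,a\,u\ \text{ on }V(Q)\setminus F.\tag{5}$$

In that case $F$ contains all maximizers of $w$ in $Q$.

There are three kinds of *bad event* in a call:

- **(E1)** $\bar w\ne0$ and $|\ell_0(\bar w)|\le\delta R_Q(\bar w)/d$.
- **(E2)** $\bar w\neq0$, (E1) does not occur, and $z^\star$ is not regular.
- **(E3)** A test passes although $D_s(z^\star,z')>\rho/2$.

**Lemma B.1.** *(a) If a candidate $y$ survives $q$ rounds that do not return, then $q\le16\ln(1/\mu(y))$.*

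*(b) Given the past, (E1) and (E2) each have probability at most $\delta$ per call, and (E3) has probability at most $\delta$ per round.*

*(c) Until a bad event occurs, the following hold. The call returns FLAT exactly when $\bar w=0$. Otherwise some fixed candidate is never removed, and any returned pair is accurate.*

**Proof.** (a) A cut removes at least $1/16$ of the weight, and a failed test removes at least $1/8$. A passed test with $j\ge1$ keeps a ball of radius $\rho$ at scale $2^{j-1}\epsilon$. By the minimality of $j$, that ball has less than half of the weight. Lemma 4(a) now gives $\mu(y)\le(15/16)^q\le e^{-q/16}$.

(b) Lemma 2 handles (E1). If (E1) does not occur and $\bar w\neq 0$, then $1/d\le R_Q(z^\star)\le d/\delta$, so Lemma 4(c) handles (E2).

For (E3), suppose $D_s(z^\star,z')>\rho/2$. Lemma 3(c) gives $\|z^\star-z'\|_{z',s}>\rho/8$. Since $8dr=\delta\rho/(8d)$, Lemma 2 bounds the probability of passing by $\delta$.

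(c) The claim about FLAT follows from the absence of (E1). Suppose $\bar w\ne0$. Then $z^\star$ is regular. By Lemmas 4(b) and 3(a), some candidate $\hat z$ has $D_s(z^\star,\hat z)\le\eta$ at every scale the algorithm uses. We check that no round removes $\hat z$.

- *A failed test.* Here $\|z^\star-z'\|_{z',s}>8r$, so $D_s(z^\star,z')>2r$ by Lemma 3(b). Thus $D_s(\hat z,z')>2r-\eta>r$.
- *A passed test.* Here $D_s(\hat z,z')\le\rho/2+\eta\le\rho$.
- *A cut.* Only members of $A$ can be removed. If $\hat z\in A$, then Lemma 3(b) and (4) give $|\ell(z^\star-\hat z)|\le16d\eta<\Delta/2$. So $\hat z$ is not in the removed set.

Finally, suppose the call returns the pair of a candidate $z'$. Then $D_\epsilon(z^\star,z')\le\rho/2$. On $F_{z'}$, (2) gives

$$g_{z^\star}\le e^{\rho/2}(1+\eta)\epsilon-\epsilon\le\epsilon.$$

At the other vertices, $\epsilon<u_{z'}/\Gamma$. Using $1/\Gamma\le\eta\le\rho/1000$ and $\rho\le1/10$, we get

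$$g_{z^\star}\le e^{\rho/2}(u_{z'}+2\epsilon)\le(1+\rho)u_{z'},\qquad g_{z^\star}\ge e^{-\rho/2}u_{z'}-\epsilon\ge(1-\rho)u_{z'}.$$

Since $g=\ell_0(\bar w)\,g_{z^\star}$, condition (5) holds with $a=\Gamma\epsilon\,\ell_0(\bar w)$. ∎

### B.3 Verification

**Lemma B.2.** *Let $P=Q_0\supset\dots\supset Q_m$, where each $(Q_i,u_i)$ is well formed for $Q_{i-1}$. There is a deterministic procedure with at most $2d$ queries such that:*

*(a) If it accepts, then $Q_m$ is the optimal face.*

*(b) It accepts whenever all the pairs are accurate and $\langle w,\cdot\rangle$ is constant on $Q_m$.*

**Proof.** Fix $x_0\in V(Q_m)$. Put $f(x)=\langle w,x_0-x\rangle$ and $K=(d+1)^2\kappa$. The procedure rejects as soon as a check fails.

First check that $f=0$ on $Q_m$, using $\dim Q_m$ queries. Then move up the chain. At the current face $F$, maintain a known linear function $\beta$ of $w$ such that

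$$0\le f\le\beta\text{ on }F,\qquad f>0\text{ on }V(F)\setminus Q_m,\qquad\beta\le4\max_Ff.\tag{6}$$

Initially $F=Q_m$ and $\beta=0$.

*The checks.* Let $(F,u)=(Q_i,u_i)$, $Q=Q_{i-1}$ and $k=\dim Q-\dim F$. For $x\in V(Q)\setminus F$, put $e(x)=(x_0-x)/u(x)$. These vectors lie in $P-P$ because $u(x)\ge1$, and their images span $E_Q/E_F$. Choose $x_1,\dots,x_k$ so that the images of the $e(x_j)$ have maximum absolute determinant. With $a_j=\langle w,e(x_j)\rangle$, check that

$$a_1>4K\beta\qquad\text{and}\qquad|a_j-a_1|\le a_1/(4d)\quad\text{for }2\le j\le k.\tag{7}$$

This takes at most $2k$ queries, so the total is at most $2d$.

*Soundness.* Let $x\in V(Q)\setminus F$. By Cramer's rule,

$$e(x)=\sum_j\alpha_je(x_j)+y,\qquad|\alpha_j|\le1,\quad y\in E_F.$$

The linear part of $u$ vanishes on $E_F$ and equals $-1$ on every $e(\cdot)$. Hence $\sum_j\alpha_j=1$.

Also $y\in E_F\cap(d+1)(P-P)\subseteq K(F-F)$ by Lemma 1(b). By (6) and (7), $|\langle w,y\rangle|\le K\beta<a_1/4$. In particular $a_1>0$, and

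$$\frac{f(x)}{u(x)}=a_1+\sum_j\alpha_j(a_j-a_1)+\langle w,y\rangle\in\Big[\frac{a_1}2,\frac{3a_1}2\Big].$$

Set the new $\beta$ to $2a_1\max_Qu$, which exceeds the old one. Then (6) holds for $Q$. On reaching $P$, (6) says that $Q_m$ is the optimal face. This proves (a).

*Completeness.* Under the assumptions of (b), $x_0$ is optimal in $P$. So $f$ is the gap function on every $Q_i$. By (5), each $a_j$ lies in $[(1-\rho)a,(1+\rho)a]$, and thus

$$|a_j-a_1|\le2\rho a\le\frac{(1-\rho)a}{4d}\le\frac{a_1}{4d}.$$

By (5), (6) and $K/\Gamma\le4\eta$, we also have $4K\beta\le16Ka/\Gamma\le64\eta a<a_1$. All checks pass. ∎

### B.4 Proof of Theorem 6

Lemma B.2(a) shows that the algorithm is zero-error.

**An attempt with no bad event succeeds.** Consider the start of any round, in a call on a face $Q$. Apply Lemma B.1(a) to the candidates returned by the earlier calls. By (3), the bounds telescope, so those calls had at most

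$$16\left(\ln\frac{\mathrm{fl}(P)}{\mathrm{fl}(Q)}+(d-\dim Q)\ln2G\right)$$

rounds that did not return. They also had at most $d-1$ rounds that did.

In the current call some candidate survives, and its weight is at least $(2G)^{-\dim Q}/\mathrm{fl}(Q)$. This call has therefore completed at most $16(\ln\mathrm{fl}(Q)+\dim Q\cdot\ln2G)$ rounds. Altogether at most $T-1$ rounds have been completed, so the limit of $T$ rounds does not stop the attempt.

By Lemma B.1(c), no call returns FAIL, all returned pairs are accurate, and the reward is constant on the last face. Lemma B.2(b) shows that the verification accepts.

**Cost.** An attempt has at most $d$ calls and $T$ rounds. It uses at most $3d+2T$ queries. By Lemma B.1(b), it has a bad event with probability at most $(2d+T)\delta$.

The definitions give $\ln2G=O(\ln(d/\delta)+\ln\ln4\kappa)$. Since $\mathrm{fl}(P)\ge(d+1)!$, we have $d\ln(d+1)=O(N)$. Moreover,

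$$d\ln N=d\ln d+d\ln(N/d)\le d\ln d+N=O(N).$$

Hence $2d+T=O(N\ln(1/c))$, with an absolute implied constant. The failure probability is $O(c\ln(1/c))$, which is at most $1/2$ for small $c$. The expected number of attempts is then at most two, and the expected cost is $O(N)$. ∎

## Appendix C: Proof of Theorem 10

For a flag $\Phi=(F_0,\dots,F_d)$ and $\tau>0$, define

$$w_\Phi(\tau)=-\sum_{i<d}\tau^i\,\nabla h_{F_i}.$$

Its unique maximizer is the vertex $F_0$. The gradient $\nabla h_{F_i}$ is orthogonal to $E_{F_i}$ but not to $E_{F_{i+1}}$. Hence, for $v\in E_{F_j}\setminus E_{F_{j-1}}$, the polynomial $\tau\mapsto\langle w_\Phi(\tau),v\rangle$ is nonzero and has degree exactly $j-1$. Let $\sigma_\Phi(v)\in\{-1,1\}$ be the sign of its leading coefficient.

**Fixing a tree.** Consider a zero-error algorithm of finite cost $C$. We may assume that it never queries $v=0$. Fixing its randomness gives a decision tree. Let $q(\Phi)$ be the length, possibly infinite, of the path obtained by answering with $\sigma_\Phi$.

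The reward $w_\Phi(\tau)$ follows any finite prefix of this path for all large $\tau$. Fatou's lemma, applied along integers $\tau\to\infty$, gives $\mathbb E\,q(\Phi)\le C$. Fix a tree for which the average of $q(\Phi)$ over all flags is at most $C$.

**Counting flags at a leaf.** Consider a leaf at depth $t$ that is reached by some flag, and let $x_0$ be its output. Negate its query vectors $v_1,\dots,v_t$ as needed so that all answers are positive.

The open cone $\{w:\langle w,v_i\rangle>0\text{ for all }i\}$ is nonempty, and $x_0$ is optimal throughout it. So $x_0$ is also optimal on its closure $\{w:\langle w,v_i\rangle\ge0\text{ for all }i\}$. By Farkas' lemma, $x_0-x$ is a nonnegative combination of the $v_i$ for every $x\in P$.

Let $\Phi$ reach this leaf. Then $F_0=\{x_0\}$ and $F_j=P\cap(x_0+E_{F_j})$ for each $j$. For $1\le j\le d$, choose $x\in F_j\setminus F_{j-1}$. The polynomial of $x_0-x$ has degree $j-1$. The polynomials of the $v_i$ have positive leading coefficients, so their leading terms cannot cancel in a nonnegative combination. Some $v_{i_j}$ therefore has degree $j-1$, which means that $v_{i_j}\in E_{F_j}\setminus E_{F_{j-1}}$.

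The indices $i_1,\dots,i_d$ are distinct, so $t\ge d$ and hence $C\ge d$. They also determine the flag, because

$$F_j=P\cap\big(x_0+\mathrm{span}\{v_{i_1},\dots,v_{i_j}\}\big).$$

At most $\binom tdd!\le2^td!$ flags therefore reach the leaf.

**Summing over leaves.** The paths of flags use only the answers $\pm1$. Kraft's inequality bounds the sum of $2^{-t}$ over their leaves by $1$. By convexity,

$$\mathrm{fl}(P)\,4^{-C}\le\sum_\Phi4^{-q(\Phi)}\le d!\sum_{\text{leaves reached}}2^{-t}\le d!.$$

Rearranging gives $C\ge\frac12\log_2(\mathrm{fl}(P)/d!)$. ∎

## Appendix D: Proofs for the Instantiations

The following volume argument is a standard way to bound the number of facets of a 0/1 polytope (see Fleiner et al., 2000). It applies equally to flags.

**Lemma D.1.** *If a $d$-dimensional polytope $P$ has its vertices in $\{0,\dots,B\}^n$, then $\kappa\le d!\,B^d$ and $\mathrm{fl}(P)\le(d+1)!\,d!\,B^d$.*

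**Proof.** Some projection onto $d$ coordinates is injective on the affine hull of $P$, so we may assume $n=d$.

Take affinely independent vertices $y_0,\dots,y_{d-1}$ of a facet. The function

$$x\mapsto\det(y_1-y_0,\dots,y_{d-1}-y_0,x-y_0)$$

vanishes on the facet. At the other vertices, its values are nonzero integers of a common sign and of absolute value at most $d!\,B^d$. This bounds $\kappa$.

Triangulate $P$ using its vertices. Each $d$-simplex has volume at least $1/d!$, so there are at most $d!\,B^d$ of them. The triangulation restricts to a triangulation of every face. For a flag $(F_j)$, we can therefore choose nested simplices $\Sigma_0\subset\dots\subset\Sigma_d$ of the triangulation with $\dim\Sigma_j=j$ and $\Sigma_j\subseteq F_j$. This chain determines the flag, since $F_j=P\cap\mathrm{aff}\,\Sigma_j$. Each $d$-simplex contains $(d+1)!$ such chains. ∎

**Proof of Proposition 7.** Combine Lemma D.1 with Theorem 6. ∎

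**Proof of Proposition 8.** Let $n$ be the ambient dimension. Since $P$ is bounded, $m\ge n+1$. Every face has at most $m$ facets, so $\mathrm{fl}(P)\le m^d$.

Every facet of $P$ is defined by one of the inequalities. By Cramer's rule, its slack at a vertex is a ratio of integers of absolute value at most $M=(n+1)!\,2^{(n+1)L}$. Hence $\kappa\le M^2$ and $\ln\ln4\kappa=O(\ln(mL))$. Apply Theorem 6. ∎

**Proof of Proposition 9.** Let $P$ be the zonotope $\sum_i[0,a_i]$. Its normal fan is the fan of the hyperplanes $a_i^\perp$ (Ziegler, 1995, Lecture 7). In other words, its optimal face determines every $\mathrm{sign}\langle w,a_i\rangle$. A comparison of $p$ and $q$ is a membership query at $p-q$.

The direction space of each face is spanned by pool vectors, so the flags give at most $m^d$ chains of direction spaces. A polytope has at most two facets with a given direction space. Hence $\mathrm{fl}(P)\le(2m)^d$.

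An integer translate of $P$ has its vertices in a box of side $m2^L$. Lemma D.1 and $d\le m$ give $\ln\ln4\kappa=O(\ln(2mL))$. Apply Theorem 6. ∎

**Proof of Corollary 11.** (a) Theorem 10 gives $\ln\mathrm{fl}(P)\le\mathcal C(P)\ln4+d\ln d$. Substitute this into Theorem 6.

(b) The upper bound is Proposition 7. For the lower bound, facets and vertex figures are $(d-1)$-dimensional polytopes. So every facet and every vertex belongs to at least $d!$ flags. Thus $\mathrm{fl}(P)/d!$ is at least the number of facets and at least the number of vertices.

Bárány and Pór (2001) prove that, for an absolute constant $c'>0$ and all large $n$, some polytope with vertices in $\{0,1\}^n$ has at least $(c'n/\ln n)^{n/4}$ facets. Theorem 10 gives $\Omega(n\ln n)$ for this polytope. For bounded $n$, use the cube and $\mathcal C(P)\ge d$.

The product of $\lfloor n/2\rfloor$ copies of $\mathrm{conv}\{(i,i^2):i=0,\dots,\lfloor\sqrt B\rfloor\}$ has at least $B^{\lfloor n/2\rfloor/2}$ vertices. Theorem 10 gives $\Omega(n\ln B)$ for this polytope. The larger of the two bounds is $\Omega(n\ln(nB))$. ∎
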